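# A SMOOTH MAXIMUM PRINCIPLE FOR ALMOST EVERY PERTURBATION OF A FREE TIME PROBLEM WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study free time optimal control problems with a mixed constraint $(x,u)\in S(t)$, where $S(t)$ is any closed set that leaves some control available at every state. The controls lie in a compact set, the dynamics are bounded and continuous in state and control, and the dependence on time is measurable. No constraint qualification, Lipschitz continuity of the dynamics or convexity is assumed. We perturb the problem by a continuous shift of the state and a continuous matrix factor on the velocity. For almost every such perturbation, in the sense of prevalence, a maximum principle holds and its extremals are the orbits of a flow of $C^\infty$ diffeomorphisms. Short extremals are optimal for the linear cost given by their final costate, and convexification adds no reachable point. For fixed time problems with a free right endpoint and a smooth cost without critical points, a conjugate point test is necessary and sufficient for strong local optimality, outside a closed null set of initial states. The results cover solvable differential algebraic equations with no assumption on the index.

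**Keywords:** Optimal control, free time, mixed constraints, prevalence, regularization by noise.

## 1. INTRODUCTION

We show that, among problems with closed mixed constraints and measurable time dependence, almost every one behaves like a smooth problem of the calculus of variations. The problems are

$$(P_\omega)\quad\begin{cases}\text{Minimize } l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)=A(t)f(t,x(t)+w(t),u(t))\quad\text{a.e. }t\in[a,b]\\ (x(t)+w(t),u(t))\in S(t)\quad\text{a.e. }t\in[a,b]\\ (a,x(a),b,x(b))\in E.\end{cases}$$

The interval $[a,b]\subset[0,1]$ is a choice variable. The parameter $\omega=(w,A)$ belongs to

$$\mathcal W=C([0,1];\mathbb R^n\times\mathbb R^{n\times n}),$$

and $\omega=(0,I)$ is the unperturbed problem. The perturbation does not fatten or convexify the velocity sets. For instance, a system with two available velocities still has at most two.

De Pinho, Domini and Silva [7] prove a maximum principle for $\omega=(0,I)$ when the data are $C^1$ and $S(t)$ is given by equalities and inequalities satisfying a Mangasarian–Fromovitz condition. They combine a change of time with the results of Clarke and de Pinho [5]. Their goal is to assume as little as possible about the constraints. They leave open nonsmooth data, sets $S(t)$ without structure and measurable time dependence. They also observe that conditions written with normal cones would be hard to use.

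We treat these three cases together, for almost every $\omega$. We assume that $f$ is bounded and continuous in state and control, that the controls lie in a compact set, and that $S(t)$ is closed and excludes no state. Then the following hold.

1. Strong local minima satisfy a maximum principle whose state and costate equations generate a flow of $C^\infty$ diffeomorphisms. A nonzero initial costate determines the trajectory (Theorem 6.1).
2. Every orbit of this flow comes from an ordinary control. On short intervals it is the unique maximizer of the linear function given by its final costate, and the reachable sets are convex (Theorem 6.2).
3. The convexified system reaches no additional points. Feasible problems with bounded initial states therefore have solutions (Theorem 6.3).
4. Consider fixed times, a free right endpoint and a smooth cost without critical points. Outside a closed null set of initial states, there are finitely many extremals, the strong local minima are exactly those without conjugate points, and the value function is $C^\infty$ (Theorem 6.5).

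The exceptional set of perturbations depends on $f$ and $S$, but not on $l$ or $E$.

Seeking optimality conditions for almost every perturbation follows Spingarn and Rockafellar [23]. Our analytic tool is the smoothing effect of integration along an irregular path, developed for differential equations by Davie [6], Catellier and Gubinelli [4], and Galeati and Gubinelli [12]. In particular, [12] shows that almost every continuous additive perturbation gives an ordinary differential equation a smooth flow.

That theorem cannot be applied one control at a time, because an optimal control depends on the whole perturbation. We average the *maximized* Hamiltonian instead, using $w$ to smooth it in the state and $A$ to smooth it in the costate. The main work is to prove that the resulting flow governs the original nonconvex and discontinuous problem. To our knowledge, conclusions 1–4 are new in this generality even for smooth dynamics without mixed constraints.

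The theorems say nothing about a prescribed $\omega$, and so they do not contain the theorem of [7]. The conclusions can fail at $\omega=(0,I)$, and even for all nearby Lipschitz perturbations. Pure state constraints are excluded.

Section 2 contains the hypotheses and the tools that we quote. Section 3 constructs the averaged Hamiltonian. Section 4 discusses earlier work and shows that both perturbations are needed. Section 5 constructs the flow. The main results are stated in Section 6, applied to differential algebraic equations in Section 7, and proved in Section 8.

## 2. PRELIMINARIES

We write $N^L$ for the limiting normal cone, $\partial^L$ for the limiting subdifferential and $\partial^C$ for the Clarke subdifferential; see [24]. The following hypotheses are in force throughout.

**(H1)** The function $l$ is locally Lipschitz. The set $E\subset\mathbb R^{2n+2}$ is closed, and $0<a<b<1$ on $E$.

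**(H2)** The set $U$ is a compact subset of a Euclidean space. The set $S\subset[0,1]\times\mathbb R^n\times U$ is $\mathcal L\times\mathcal B$ measurable and has closed sections $S(t)$. For every $(t,y)$ there is a $u$ with $(y,u)\in S(t)$.

**(H3)** The function $f:[0,1]\times\mathbb R^n\times U\to\mathbb R^n$ is bounded, measurable in $t$ and continuous in $(y,u)$.

Given $\omega$, the velocity set is the nonempty compact set

$$F(t,x)=\{A(t)f(t,x+w(t),u):(x+w(t),u)\in S(t)\}.$$

We fix $R_0\geqslant1$ bounding all velocities.

A *process* is a triple $([a,b],x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies the dynamics and the mixed constraint. Its state $x$ is called an *ordinary arc*. By measurable selection, the ordinary arcs are the solutions of $\dot x\in F(t,x)$. A *relaxed arc* is a solution of $\dot x\in\operatorname{co}F(t,x)$. A process or arc is *admissible* if its endpoints lie in $E$.

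An admissible process $([\bar a,\bar b],\bar x,\bar u)$ is a *strong local minimum* if, for some $\varepsilon>0$, it minimizes $l$ among admissible processes with

$$|a-\bar a|\leqslant\varepsilon,\qquad|b-\bar b|\leqslant\varepsilon,\qquad\|x-\bar x\|_\infty\leqslant\varepsilon.$$

Here arcs are extended by constants outside their intervals.

**Prevalence.** A Borel set $\mathcal W_0\subset\mathcal W$ is *prevalent* if there is a random element $\eta$ of $\mathcal W$ such that, for each $\omega_0\in\mathcal W$, we have $\omega_0+\eta\in\mathcal W_0$ almost surely. Prevalent sets are dense, and countable intersections of them are prevalent [13]. In finite dimensions the definition gives the sets of full Lebesgue measure. "Almost every $\omega$" refers to this notion.

**Young integrals.** The word *Hölder* always means Hölder continuous with exponent $3/4$. For maps $B_t$ defined on an open set $O\subset\mathbb R^d$, put $B_{s,t}=B_t-B_s$. We call $B$ a *field* if the $B_{s,t}$ are $C^\infty$ and

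$$\|B_{s,t}\|_{C^m(K)}\leqslant C_{m,K}|t-s|^{3/4}$$

for every $m$ and every compact $K\subset O$. We use two facts from [4], [11] and [12, Section 4].

**(Y1)** Let $z$ be a Hölder curve with Hölder constant $[z]$. Suppose that each $B_{s,t}$ is Lipschitz on the range of $z$, with constant $C_1|t-s|^{3/4}$. Then the sums $\sum B_{t_i,t_{i+1}}(z(t_i))$ over partitions of $[s,t]$ converge, as the mesh tends to zero, to a limit denoted by $\int_s^tB_{dr}(z(r))$. With an absolute constant $c$,

$$\Big|\int_s^tB_{dr}(z(r))-B_{s,t}(z(s))\Big|\leqslant c\,C_1[z]\,|t-s|^{3/2}.$$

**(Y2)** Let $B$ be an $\mathbb R^d$-valued field on $\mathbb R^d$, supported in a fixed compact set. The equation

$$z(t)=z(s)+\int_s^tB_{dr}(z(r))$$

has a unique Hölder solution through each point, forward and backward in time. The solution maps are $C^\infty$ diffeomorphisms. They and their spatial derivatives are jointly continuous, and are Hölder in $t$ locally uniformly. Along a solution, the first derivative $J$ satisfies

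$$J(t')-J(t)=DB_{t,t'}(z(t))J(t)+O(|t'-t|^{3/2}).$$

We also use that a function with increments $O(|t-s|^{3/2})$ is constant.

## 3. THE AVERAGED HAMILTONIAN

The change of time in [7] requires regularity in $t$. We use an integration in $t$ instead. Define

$$H(t,y,q)=\max\{\langle q,f(t,y,u)\rangle:(y,u)\in S(t)\},$$

$$h(t,x,p)=H(t,x+w(t),A(t)^Tp)=\max_{v\in F(t,x)}\langle p,v\rangle,$$

$$\mathcal H_{s,t}(x,p)=\int_s^th(r,x,p)\,dr.$$

These functions are convex and positively homogeneous in their last variable. In general, $h$ is only upper semicontinuous in $x$. Let $\mathcal Z=\mathbb R^n\times(\mathbb R^n\setminus\{0\})$.

**Proposition 3.1** *There is a prevalent Borel set $\mathcal W_0\subset\mathcal W$, depending only on $f$ and $S$, with the following property. For $\omega\in\mathcal W_0$, the function $\mathcal H$ is a field on $\mathcal Z$, and every Hölder curve $z$ in $\mathcal Z$ satisfies*

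$$\int_s^th(r,z(r))\,dr=\int_s^t\mathcal H_{dr}(z(r)).\tag{1}$$

This adapts the averaging estimates of [4, 12] to the action of $A$ on the costate. The dyadic martingale argument is that of Lê [16].

**Proof.** *Step 1: definition of $\mathcal W_0$.* For $j\geqslant1$ put

$$H^j(t,y,q)=\sup\{\langle q,f(t,y',u)\rangle-j|q||y-y'|:(y',u)\in S(t)\}.$$

These functions are measurable in $t$, continuous in $(y,q)$ and positively homogeneous in $q$. By (H2) and (H3), they satisfy $|H^j|\leqslant|q|\sup|f|$ and decrease to $H$ pointwise. Define $h^j$ and $\mathcal H^j$ from $H^j$ as above.

For $k\geqslant2$ let $Q_k=\{|x|<k,\ 1/k<|p|<k\}$, and let $Y_k$ be the Sobolev space $W^{k,2}(Q_k)$. Set

$$N_{j,k}(\omega)=\sup_{s<t}\frac{\|\mathcal H^j_{s,t}\|_{Y_k}}{|t-s|^{3/4}},\qquad \mathcal W_0=\bigcap_{k\geqslant2}\Big\{\omega:\liminf_{j\to\infty}N_{j,k}(\omega)<\infty\Big\}.$$

The map $\omega\mapsto\mathcal H^j_{s,t}$ is continuous into $L^2(Q_k)$. Hence $N_{j,k}$ is lower semicontinuous and $\mathcal W_0$ is Borel. It suffices to prove prevalence for each $k$ separately.

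*Step 2: a Gaussian estimate.* Fix $k$ and $\omega_0$, and put $\beta=1/(8k)$. Let the entries of $\eta$ be independent copies of the continuous Gaussian process

$$\int_0^t(t-s)^{\beta-1/2}\,dW_s,$$

where $W$ is a Brownian motion. Take $\omega=\omega_0+\eta$, and write $\mathbb E_s$ for conditional expectation in the Brownian filtration.

For $r>s$, the entries of $\omega(r)-\mathbb E_s\omega(r)$ are independent centered Gaussian variables, independent of the past. Their variance is $\rho^2=(r-s)^{2\beta}/(2\beta)$. In particular, $A(r)^Tp$ has conditional covariance $\rho^2|p|^2I$. Let $\Gamma_\rho$ be the centered Gaussian density on $\mathbb R^{2n}$ with covariance $\rho^2I$. Homogeneity gives

$$\mathbb E_sh^j(r,x,p)=|p|\,\big(\Gamma_\rho*H^j(r,\cdot)\big)\Big(x+\mathbb E_sw(r),\ \frac{(\mathbb E_sA(r))^Tp}{|p|}\Big).$$

Differentiating the kernel, we obtain

$$\|\mathbb E_sh^j(r,\cdot)\|_{Y_k}\leqslant C(1+|\mathbb E_sA(r)|)^{k+1}(r-s)^{-1/8}.$$

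All moments of $\mathbb E_sA(r)$ are bounded uniformly in $s$ and $r$. Denote by $\|\cdot\|_*$ the norm of $L^{16}(\mathbb P;Y_k)$. Then

$$\|\mathbb E_sh^j(r,\cdot)\|_*\leqslant C(r-s)^{-1/8},\tag{2}$$

with $C$ independent of $j$.

*Step 3: prevalence.* Divide $[s,t]$ into $2^m$ equal intervals $[t_i,t_{i+1}]$, with midpoints $t_i'$, and put

$$T_m=\sum_i\int_{t_i}^{t_{i+1}}\mathbb E_{t_i}h^j(r,\cdot)\,dr.$$

By (2), $\|T_0\|_*\leqslant C|t-s|^{7/8}$. Moreover,

$$T_{m+1}-T_m=\sum_i\int_{t_i'}^{t_{i+1}}(\mathbb E_{t_i'}-\mathbb E_{t_i})h^j(r,\cdot)\,dr$$

is a sum of martingale differences in the Hilbert space $Y_k$. Burkholder's inequality $\|\sum d_i\|_*\leqslant C(\sum\|d_i\|_*^2)^{1/2}$ and (2) give

$$\|T_{m+1}-T_m\|_*\leqslant C\,2^{m/2}(2^{-m}|t-s|)^{7/8}.$$

These bounds are summable. By martingale convergence and the left continuity of the filtration, $T_m\to\mathcal H^j_{s,t}$ in $L^2(\mathbb P;L^2(Q_k))$. Hence

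$$\|\mathcal H^j_{s,t}\|_*\leqslant C|t-s|^{7/8}.$$

Since $7/8-1/16>3/4$, Kolmogorov's criterion yields $\sup_j\mathbb EN_{j,k}<\infty$. (It first bounds the supremum over dyadic times, which equals $N_{j,k}$ by lower semicontinuity.) By Fatou's lemma, $\liminf_jN_{j,k}<\infty$ almost surely. Thus $\mathcal W_0$ is prevalent.

*Step 4: passage to the limit.* Let $\omega\in\mathcal W_0$. For each $k$, the numbers $N_{j,k}$ are bounded along a subsequence. Also, $\mathcal H^j_{s,t}\to\mathcal H_{s,t}$ at every point. The Sobolev embedding and Arzelà–Ascoli theorems show that $\mathcal H$ is a field.

Given $z$, take $k>n+1$ so large that $Q_k$ contains its range. Since $h^j$ is continuous in $(x,p)$, identity (1) holds for $h^j$ and $\mathcal H^j$. Along the subsequence, (Y1) gives

$$\Big|\int_s^th^j(r,z(r))\,dr-\mathcal H^j_{s,t}(z(s))\Big|\leqslant C|t-s|^{3/2},$$

with $C$ independent of $j$. Let $j\to\infty$, and then sum over partitions with mesh tending to zero. This proves (1). ∎

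## 4. ON REGULARITY ASSUMPTIONS

Necessary conditions for an individual problem usually rest on a constraint qualification. Examples are the bounded slope condition [5], calmness together with a weak basic qualification [17], and the recent asymptotic condition of [20]. Without a qualification, measures or charges appear as multipliers [9], and the conditions may hold at every admissible process [1]. Free end times with measurable data are treated in [18], for differential inclusions that are Lipschitz in the state.

Our other conclusions are known under other hypotheses.

- Existence without convexity is classical for systems linear in the state [21]. Generic existence under perturbation of the cost, in the Baire sense, is studied in [14].
- Convexity of reachable sets for short times is known for sufficiently smooth systems with strongly convex velocity sets [22].
- Conjugate points and the regularity of the value function are studied in [10, 3], where smoothness of the Hamiltonian is an assumption. We follow that classical pattern.

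Smooth perturbations do not remove the singularities of the extremal flow, as the stability of the Fuller phenomenon shows [15]. Bressan [2] uses a generic continuous covector to select extreme velocities, an idea related to the role of $A$ here.

Maximum principles in the presence of noise are also known. The pathwise principle of [8] assumes differentiable coefficients. The principle of [19] allows a measurable drift term and concerns an expected cost. Neither treats mixed constraints.

The next two examples show that $w$ and $A$ are both needed, and that irregularity in time is essential.

**Example 4.1** Let $n=1$, $U=\{-1,1\}$, $f=u$ and $S(t)=\{(y,u):yu\leqslant0\}$. Suppose that $w$ has Lipschitz constant less than $\min A$. Along a process, $|x+w|$ decreases whenever it is nonzero. A process starting at $x(a)=-w(a)$ would therefore have $x=-w$, and so $Au=-\dot w$ almost everywhere. This is impossible. No process starts at that point, although $-w$ is a relaxed arc.

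Our conclusions thus fail on a whole neighborhood of $(0,I)$ in the Lipschitz norm. They also fail if only $A$ is perturbed.

**Example 4.2** Let $n=2$, $U=[-1,1]$, $f=(u,0)$ and $S(t)=\mathbb R^2\times U$. If $A=I$, the shift has no effect. Every process satisfies the adjoint equation and the Weierstrass condition with $p=(0,1)$, so the extremals do not form a flow.

## 5. AUXILIARY RESULTS

From now on $\omega\in\mathcal W_0$, and no further probability is used. We first show that, along any Hölder curve, the maximization defining $h$ has no ties at almost every time.

**Lemma 5.1** *Let $z=(x,p)$ be a Hölder curve in $\mathcal Z$. For almost every $t$, the function $\langle p(t),\cdot\rangle$ has a unique maximizer $v(t)$ on $\operatorname{co}F(t,x(t))$. This maximizer belongs to $F(t,x(t))$, and*

$$\int_s^tv(r)\,dr=\int_s^t\nabla_p\mathcal H_{dr}(z(r)).\tag{3}$$

**Proof.** Let $e$ be a coordinate vector, and apply (1) to $(x,p+\epsilon e)$. By Taylor's formula and (Y1), the right side is differentiable at $\epsilon=0$. Its derivative is the $e$ component of the right side of (3).

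By dominated convergence, the one-sided derivatives of the left side are the integrals of the one-sided partial derivatives of $h(r,x(r),\cdot)$ at $p(r)$. By convexity, the right partial derivative is at least the left one. Their integrals agree, so they agree almost everywhere.

A convex function with all its partial derivatives at a point is differentiable there. For a support function, this means that the maximizer is unique and equals the gradient. The maximum is attained on the compact set $F$, so the maximizer lies in $F$. ∎

Consider Hamilton's equations for a Hölder curve $z=(x,p)$ in $\mathcal Z$:

$$x(t)-x(s)=\int_s^t\nabla_p\mathcal H_{dr}(z(r)),\qquad p(t)-p(s)=-\int_s^t\nabla_x\mathcal H_{dr}(z(r)).\tag{4}$$

We call their solutions *orbits*. By Lemma 5.1, the first equation holds if and only if $x$ is a relaxed arc satisfying the Weierstrass condition

$$\langle p(t),\dot x(t)\rangle=h(t,x(t),p(t))\quad\text{a.e.}\tag{5}$$

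In that case $x$ is an ordinary arc. The second equation is the adjoint equation.

**Proposition 5.2** *Through each point of $\mathcal Z$, at each time, there passes exactly one orbit, and it is defined on $[0,1]$. The maps $\Phi_{s,t}:z(s)\mapsto z(t)$ are $C^\infty$ diffeomorphisms of $\mathcal Z$, with the regularity stated in (Y2). They commute with multiplication of $p$ by positive numbers. They preserve the form $\langle p,dx\rangle$: if $(\delta x(t),\delta p(t))=D\Phi_{s,t}(z(s))\,\delta z$, then*

$$\langle p(t),\delta x(t)\rangle\ \text{ is independent of }t.\tag{6}$$

**Proof.** Multiplying the field in (4) by a cutoff and using (Y2), we obtain local existence, uniqueness and smoothness. By homogeneity, $(x,cp)$ is an orbit whenever $(x,p)$ is one and $c>0$.

For each $R$, the local existence time is bounded below on $\{|x|\leqslant R,\ |p|=1\}$. By scaling, the same bound holds on $\{|x|\leqslant R,\ p\neq0\}$. Since $x$ is an ordinary arc, $|\dot x|\leqslant R_0$. Finitely many steps therefore cover $[0,1]$.

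By (Y1) and (Y2), the increment of $\langle p,\delta x\rangle$ over $[t,t']$ is

$$-\langle\nabla_x\mathcal H_{t,t'},\delta x\rangle+\big\langle p,\ D_x\nabla_p\mathcal H_{t,t'}\,\delta x+D_p\nabla_p\mathcal H_{t,t'}\,\delta p\big\rangle+O(|t'-t|^{3/2}),$$

where all curves are evaluated at $t$. Differentiating Euler's identity $\langle p,\nabla_p\mathcal H\rangle=\mathcal H$ shows that the first two terms cancel. This proves (6). ∎

Next we prove a version of the Weierstrass excess formula. Let $\varphi\in C^\infty(\mathbb R^n)$ have no critical points, fix $b$, and put

$$(X_t(\xi),P_t(\xi))=\Phi_{b,t}(\xi,-\nabla\varphi(\xi)).\tag{7}$$

By (6),

$$DX_t(\xi)^TP_t(\xi)=-\nabla\varphi(\xi).\tag{8}$$

**Lemma 5.3** *Let $x$ be a relaxed arc on $[a,b]$. Suppose that $x(t)=X_t(\xi(t))$, where $\xi$ is continuous and every $DX_t(\xi(t))$ is invertible. Put $p(t)=P_t(\xi(t))$. Then*

$$\varphi(x(b))-\varphi(\xi(a))=\int_a^b\big[h(t,x(t),p(t))-\langle p(t),\dot x(t)\rangle\big]\,dt\geqslant0.\tag{9}$$

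*The integral vanishes only if $\xi$ is constant.*

**Proof.** For nearby times $s<t$ let

$$\Delta=X_t(\xi(t))-X_t(\xi(s)).$$

This is the difference at time $t$ of two arcs that agree at time $s$, so $|\Delta|\leqslant2R_0(t-s)$. Local inversion and compactness give

$$|\xi(t)-\xi(s)|\leqslant C|\Delta|.\tag{10}$$

Thus $\xi$ is Lipschitz and $z=(x,p)$ is Hölder. Applying (Y1) to the orbit through $z(s)$ gives

$$\Delta=x(t)-x(s)-\nabla_p\mathcal H_{s,t}(z(s))+O(|t-s|^{3/2}).\tag{11}$$

Taylor's formula, (8), (11) and Euler's identity now yield

$$\begin{aligned}\varphi(\xi(t))-\varphi(\xi(s))&=-\langle p(t),\Delta\rangle+O(|t-s|^2)\\&=\mathcal H_{s,t}(z(s))-\langle p(s),x(t)-x(s)\rangle+O(|t-s|^{3/2}).\end{aligned}$$

Sum over partitions with mesh tending to zero, and use (1) and $\xi(b)=x(b)$. This gives the equality in (9). The integrand is nonnegative because $x$ is a relaxed arc.

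If the integral vanishes, then (5) holds. By Lemma 5.1, (Y1) and (11), we have $\Delta=O(|t-s|^{3/2})$. By (10), $\xi$ is constant. ∎

The next result is the central step. It identifies the reachable sets over short intervals, and so reduces $(P_\omega)$ locally to a finite dimensional problem.

**Proposition 5.4** *For every $R>0$ there is a $\tau>0$ with the following properties. Let $0\leqslant t-s\leqslant\tau$, $|y|\leqslant R$ and $q\neq0$. Exactly one orbit $(x,p)$ satisfies $x(s)=y$ and $p(t)=q$. Define*

$$\sigma_{s,t}(y,q)=\langle q,x(t)\rangle,\qquad\sigma_{s,t}(y,0)=0.$$

*(a) For $q\neq0$, the function $\sigma$ is $C^\infty$ in $(y,q)$, with derivatives continuous in all variables, and*

$$\nabla_y\sigma=p(s),\qquad\nabla_q\sigma=x(t).$$

*(b) Among relaxed arcs $x'$ on $[s,t]$ with $x'(s)=y$, the arc $x$ is the unique maximizer of $\langle q,x'(t)\rangle$.*

*(c) Ordinary and relaxed arcs starting from $y$ at time $s$ reach the same set at time $t$, namely*

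$$K_{s,t}(y)=\{y':\langle q,y'\rangle\leqslant\sigma_{s,t}(y,q)\text{ for all }q\}.$$

*Each of its points is reached by following the state components of at most two orbits in succession.*

*(d) For small positive increments $s'-s$ and $t'-t$ within the above range, and uniformly in the other variables,*

$$\begin{aligned}\sigma_{s',t}(y,q)-\sigma_{s,t}(y,q)&=-\mathcal H_{s,s'}(y,p(s))+O(|q||s'-s|^{3/2}),\\ \sigma_{s,t'}(y,q)-\sigma_{s,t}(y,q)&=\mathcal H_{t,t'}(x(t),q)+O(|q||t'-t|^{3/2}).\end{aligned}$$

**Proof.** Let $G(\xi)$ be the state component of $\Phi_{t,s}(\xi,q)$. It depends only on the direction of $q$. Choose $\tau\leqslant1/R_0$ so small that $|DG-I|\leqslant1/2$ for $|\xi|\leqslant R+3$. We always have $|G(\xi)-\xi|\leqslant1$.

For $|y|<R+2$, the map $\xi\mapsto y+\xi-G(\xi)$ is a contraction of the closed unit ball about $y$. Every solution of $G(\xi)=y$ lies in that ball. There is therefore exactly one solution $\xi_{s,t}(y,q)$. By the implicit function theorem it is smooth in $(y,q)$, with jointly continuous derivatives. This defines the orbit and $\sigma$ on the larger ball $|y|<R+2$, which contains all the arcs considered below.

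(a) By (6), $\langle q,d\xi\rangle=\langle p(s),dy\rangle$. Since $\sigma=\langle q,\xi\rangle$, we get

$$d\sigma=\langle\xi,dq\rangle+\langle p(s),dy\rangle.$$

(b) Apply Lemma 5.3 to $x'$ on $[s,t]$, with $\varphi=-\langle q,\cdot\rangle$ and $\xi(r)=\xi_{r,t}(x'(r),q)$.

(c) By (b), relaxed arcs end in $K_{s,t}(y)$. Conversely, let $y'\in K_{s,t}(y)$. Let $x^0$ be the state component of any orbit with $x^0(s)=y$, and define

$$m(r)=\min_{|q|=1}\big[\sigma_{r,t}(x^0(r),q)-\langle q,y'\rangle\big],\qquad s\leqslant r\leqslant t.$$

This function is continuous, with $m(s)\geqslant0$ and $m(t)=-|x^0(t)-y'|\leqslant0$. Choose $r$ with $m(r)=0$, and a unit vector $q$ attaining the minimum.

By homogeneity, this $q$ minimizes the bracket over all of $\mathbb R^n$. Hence $\nabla_q\sigma_{r,t}(x^0(r),q)=y'$. By (a), the orbit with state $x^0(r)$ at time $r$ and costate $q$ at time $t$ ends at $y'$. Follow $x^0$ until time $r$, and this orbit afterwards.

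(d) We may take $|q|=1$. The orbit $(x,p)$ also gives

$$\sigma_{s',t}(x(s'),q)=\sigma_{s,t}(y,q),\qquad\sigma_{s,t'}(y,p(t'))=\langle p(t'),x(t')\rangle.$$

Expanding in the state and in the costate respectively, and using (a), we find

$$\begin{aligned}\sigma_{s',t}(y,q)-\sigma_{s,t}(y,q)&=-\langle p(s'),x(s')-x(s)\rangle+O(|s'-s|^2),\\ \sigma_{s,t'}(y,q)-\sigma_{s,t}(y,q)&=\langle q,x(t')-x(t)\rangle+O(|p(t')-p(t)|^2).\end{aligned}$$

The claim follows from the Hölder continuity of $p$, (4), (Y1) and Euler's identity. ∎

## 6. PROBLEMS WITH MIXED CONSTRAINTS

Recall that $\mathcal W_0$ is prevalent and depends only on $f$ and $S$.

The Hamiltonian need not be continuous at an optimal end time, so we use a version of the essential values of [18]. Let $\operatorname{ess}h(t,z)$ be the closed interval between the lower and upper limits of

$$\frac{\mathcal H_{s,s'}(z')}{s'-s}\qquad\text{as }s,s'\to t,\ \ s<s',\ \ z'\to z.$$

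This multifunction has closed graph, is positively homogeneous in $p$, and is bounded by $R_0|p|$. It reduces to $\{h(t,z)\}$ wherever $h$ is continuous.

**Theorem 6.1** *Assume (H1)–(H3) and let $\omega\in\mathcal W_0$. Let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum of $(P_\omega)$. Then there are numbers $\lambda_0\geqslant0$, $r_a$, $r_b$ and a Hölder function $p:[\bar a,\bar b]\to\mathbb R^n$, either identically zero or nowhere zero, such that:*

*(i) $(p(t),\lambda_0)\neq0$ for all $t$.*

*(ii) If $p\not\equiv0$, then $(\bar x,p)$ solves (4), that is,*

$$(\bar x(t),p(t))=\Phi_{\bar a,t}(\bar x(\bar a),p(\bar a)).$$

*(iii) For almost every $t$ and all $v\in F(t,\bar x(t))$,*

$$\langle p(t),v\rangle\leqslant\langle p(t),\dot{\bar x}(t)\rangle.$$

*If $p\not\equiv0$, the inequality is strict for $v\neq\dot{\bar x}(t)$.*

*(iv) $r_a\in\operatorname{ess}h(\bar a,\bar x(\bar a),p(\bar a))$ and $r_b\in\operatorname{ess}h(\bar b,\bar x(\bar b),p(\bar b))$.*

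*(v) With $\bar e=(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$,*

$$(-r_a,p(\bar a),r_b,-p(\bar b))\in\lambda_0\partial^Ll(\bar e)+N_E^L(\bar e).$$

*The same conclusions hold if $\bar x$ is a strong local minimum among admissible relaxed arcs.*

On short intervals the principle has a converse.

**Theorem 6.2** *Assume (H2)–(H3) and let $\omega\in\mathcal W_0$. The state component of every orbit is an ordinary arc. For every $R>0$ there is a $\tau>0$ such that, whenever $0<b-a\leqslant\tau$ and $|x_0|\leqslant R$:*

*(i) If $(x,p)$ is an orbit with $x(a)=x_0$, then $x$ is the unique maximizer of $\langle p(b),x'(b)\rangle$ among relaxed arcs $x'$ with $x'(a)=x_0$.*

*(ii) The set reached at time $b$ by ordinary arcs from $(a,x_0)$ is compact and convex. Its support function is $C^\infty$ away from the origin.*

The next theorem places no restriction on the length of the interval.

**Theorem 6.3** *Assume (H1)–(H3) and let $\omega\in\mathcal W_0$.*

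*(i) Every relaxed arc is a uniform limit of ordinary arcs with exactly the same endpoints.*

*(ii) Suppose that an admissible relaxed arc exists and that the initial states allowed by $E$ form a bounded set. Then $(P_\omega)$ has a global minimum, and its value equals that of the convexified problem.*

*(iii) Suppose in addition that $0\notin\partial^Ll(e)+N_E^L(e)$ at the endpoints $e$ of each admissible process. Then every optimal arc is the state component of an orbit. Thus $(P_\omega)$ reduces to a minimization over the finite dimensional variable $(a,b,x(a),p(a))$, with $|p(a)|=1$, subject only to the endpoint constraint.*

### 6.1. Problems with Pointwise Control Constraints

In the classical setting, the orbits are precisely the Pontryagin extremals.

**Corollary 6.4** *Assume (H2)–(H3) and let $\omega\in\mathcal W_0$. Suppose that $S(t)=\mathbb R^n\times V(t)$ and that $f$ is $C^1$ in $y$, with $D_yf$ bounded. Let $([a,b],x,u)$ be a process and let $p$ be nowhere zero. Then $(x,p)$ is an orbit if and only if $p$ is absolutely continuous, (5) holds, and*

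$$-\dot p(t)=D_yf(t,x(t)+w(t),u(t))^TA(t)^Tp(t)\quad\text{a.e.}$$

*In particular, Pontryagin extremals do not branch, and they depend smoothly on their initial values.*

**Proof.** Under either condition, $(x,p)$ is Hölder and satisfies (5). For $e\in\mathbb R^n$, the function

$$\epsilon\mapsto\int_s^t\big[h(r,x+\epsilon e,p)-\langle p,Af(r,x+\epsilon e+w,u)\rangle\big]\,dr$$

is nonnegative and vanishes at zero. It is differentiable by (1). Its derivative at zero therefore vanishes, which gives

$$\int_s^t\nabla_x\mathcal H_{dr}(x,p)=\int_s^tD_yf^TA^Tp\,dr.$$

The two adjoint equations are thus equivalent. ∎

### 6.2. On Sufficient Conditions

Fix $0<a<b<1$ and a function $\varphi\in C^\infty(\mathbb R^n)$ without critical points. Consider the following case of $(P_\omega)$:

$$(Q_{x_0})\qquad\text{Minimize }\varphi(x(b))\text{ over processes on }[a,b]\text{ with }x(a)=x_0.$$

Define $X_t$ and $P_t$ by (7), and let $\Sigma$ be the set of critical values of $X_a$.

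**Theorem 6.5** *Assume (H2)–(H3) and let $\omega\in\mathcal W_0$. The set $\Sigma$ is closed and has measure zero.*

*(i) For $x_0\notin\Sigma$, the equation $X_a(\xi)=x_0$ has finitely many solutions. A process is a strong local minimum of $(Q_{x_0})$ if and only if its arc is $t\mapsto X_t(\xi)$, where $\xi$ is one of these solutions and*

$$\det DX_t(\xi)\neq0\quad\text{for all }t\in[a,b].\tag{12}$$

*(ii) On an open set of initial states of full measure, $(Q_{x_0})$ has a unique globally optimal arc. On this set the minimum cost, and the optimal state at each time, are $C^\infty$ functions of $x_0$.*

## 7. PROBLEMS WITH DIFFERENTIAL ALGEBRAIC EQUATIONS

Consider the semi-explicit problem

$$(D_\omega)\quad\begin{cases}\text{Minimize }l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)=A(t)f(t,x(t)+w(t),\zeta(t),u(t))\quad\text{a.e.}\\ 0=c(t,x(t)+w(t),\zeta(t),u(t))\quad\text{a.e.}\\ (\zeta(t),u(t))\in Z\times U\quad\text{a.e.}\\ (a,x(a),b,x(b))\in E.\end{cases}$$

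As in [7], the algebraic variable $\zeta$ is only required to be measurable, and is treated as part of the control. The result in [7] needs a rank-type condition on the derivatives of $c$. For almost every $\omega$, solvability is enough.

**Corollary 7.1** *Assume (H1), and let $Z$ and $U$ be compact. Let $f$ and $c$ be measurable in $t$ and continuous in the other variables, with $f$ bounded. Suppose that $c(t,y,\cdot,\cdot)$ has a zero in $Z\times U$ for every $(t,y)$. Then, for almost every $\omega$, Theorems 6.1, 6.2, 6.3 and 6.5 hold for the system in $(D_\omega)$. The Weierstrass condition ranges over all solutions $(\zeta,u)\in Z\times U$ of the algebraic equation.*

**Proof.** The sets $S(t)=\{(y,\zeta,u)\in\mathbb R^n\times Z\times U:c(t,y,\zeta,u)=0\}$ satisfy (H2), with control $(\zeta,u)$. ∎

For example, one may take $c=\zeta^3-\zeta-\sin y_1$ and $Z=[-2,2]$. Here $D_\zeta c$ vanishes at the folds, and the number of solution branches changes with the state.

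## 8. PROOFS OF THE MAIN THEOREMS

Theorem 6.2 follows from Lemma 5.1 and Proposition 5.4.

### 8.1. Proof of Theorem 6.1

We use only that $\bar x$ is an admissible relaxed arc whose cost does not exceed that of any nearby admissible process. This covers both assertions of the theorem.

*Step 1: a finite dimensional problem.* Take $\tau$ from Proposition 5.4, with $R=\|\bar x\|_\infty+1$. Choose a partition of $[\bar a,\bar b]$ into $N\geqslant2$ intervals, with mesh less than both $\tau/2$ and $\varepsilon/(8R_0)$. Keep the interior nodes $t_1,\dots,t_{N-1}$ fixed, and let $t_0=a$ and $t_N=b$ vary.

Put $\theta=(a,b,x_0,\dots,x_N)$ and $e=(a,x_0,b,x_N)$, and let $\bar\theta$ correspond to $\bar x$. Consider the constraints

$$e\in E,\qquad x_{i+1}\in K_{t_i,t_{i+1}}(x_i)\quad(0\leqslant i<N).\tag{13}$$

They hold at $\bar\theta$. Suppose that they hold at a point $\theta$ of a sufficiently small closed ball $\mathbb B$ about $\bar\theta$. Proposition 5.4(c) gives an admissible process through the points $(t_i,x_i)$. By the choice of the mesh, this process is within $\varepsilon$ of the reference one. Hence $\bar\theta$ minimizes $l(e)$ on $\mathbb B$ subject to (13).

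*Step 2: penalization.* For $j\geqslant1$ define

$$\begin{aligned}D_i(\theta)&=\frac j2\operatorname{dist}\big(x_{i+1},K_{t_i,t_{i+1}}(x_i)\big)^2\\&=\max_{q\in\mathbb R^n}\Big[\langle q,x_{i+1}\rangle-\sigma_{t_i,t_{i+1}}(x_i,q)-\frac{|q|^2}{2j}\Big].\end{aligned}\tag{14}$$

The second equality holds because $\sigma$ is the support function of the convex set $K$. Let $y_{i+1}$ be the projection of $x_{i+1}$ on this set. The unique maximizer in (14) is $q_{i+1}=j(x_{i+1}-y_{i+1})$, and it depends continuously on $\theta$. It satisfies

$$\langle q_{i+1},y_{i+1}\rangle=\sigma_{t_i,t_{i+1}}(x_i,q_{i+1}).\tag{15}$$

In particular, $y_{i+1}=\nabla_q\sigma_{t_i,t_{i+1}}(x_i,q_{i+1})$ when $q_{i+1}\neq0$.

By homogeneity, $\nabla_y\sigma$ extends continuously by zero at $q=0$. Put

$$p_i=\nabla_y\sigma_{t_i,t_{i+1}}(x_i,q_{i+1}).$$

By Proposition 5.4(a) and (d), $D_i$ is locally Lipschitz. An increment $D_i(\theta'')-D_i(\theta')$ is at most the increment of the bracket in (14), with $q$ frozen at the maximizer for $\theta''$. Let $\theta',\theta''\to\theta$ and use (a) and (d) again to bound the generalized directional derivatives. It follows that every element of $\partial^CD_i(\theta)$ has these components:

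- $-p_i$ in the variable $x_i$, and $q_{i+1}$ in the variable $x_{i+1}$;
- if $i=0$, some $r_a\in\operatorname{ess}h(a,x_0,p_0)$ in the variable $a$;
- if $i=N-1$, some $-r_b$ in the variable $b$, with $r_b\in\operatorname{ess}h(b,y_N,q_N)$.

The other components are zero. This description remains valid when $q_{i+1}=0$, since the difference quotients of $\sigma$ in state and time are $O(|q|)$.

Let $\theta^j$ minimize

$$l(e)+|\theta-\bar\theta|^2+\sum_iD_i(\theta)$$

over $\theta\in\mathbb B$ with $e\in E$. The minimum is at most $l(\bar e)$. Every cluster point of $(\theta^j)$ therefore satisfies (13) and $l(e)+|\theta-\bar\theta|^2\leqslant l(\bar e)$. By Step 1, $\theta^j\to\bar\theta$. The projections $y_i^j$ also converge to the corresponding values of $\bar x$.

For large $j$, the point $\theta^j$ is interior to $\mathbb B$. The sum rule gives

$$q_i^j=p_i^j+o(1)\quad(0<i<N),$$

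$$(-r_a^j,p_0^j,r_b^j,-q_N^j)\in\partial^Ll(e^j)+N_E^L(e^j)+o(1).$$

*Step 3: passage to the limit.* Multiply these relations by $\lambda_0^j=(1+\sum_i|q_i^j|)^{-1}$. All the rescaled multipliers are bounded, so they converge along a subsequence. Denote the limits by $\lambda_0,p_i,q_i,r_a,r_b$. They satisfy

$$\lambda_0+\sum_i|q_i|=1,\qquad q_i=p_i\quad(0<i<N).$$

By closedness of the graphs, (iv) and (v) hold with $p_0$ and $q_N$ in place of $p(\bar a)$ and $p(\bar b)$. Now let $t_0=\bar a$ and $t_N=\bar b$. From (15) and the definition of $p_i$,

$$\langle q_{i+1},\bar x(t_{i+1})\rangle=\sigma_{t_i,t_{i+1}}(\bar x(t_i),q_{i+1}),\qquad p_i=\nabla_y\sigma_{t_i,t_{i+1}}(\bar x(t_i),q_{i+1}).$$

By Proposition 5.4(a), $p_i=0$ if and only if $q_{i+1}=0$. So either all these vectors vanish or none does.

In the first case $\lambda_0=1$, and we take $p\equiv0$.

In the second case, the uniqueness in Proposition 5.4(b) shows that on $[t_i,t_{i+1}]$ the arc $\bar x$ is the state component of an orbit. Its costate goes from $p_i$ to $q_{i+1}$. Since $q_i=p_i$ at the interior nodes, the pieces form a single orbit. This proves (i) and (ii), and Lemma 5.1 gives (iii). ∎

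### 8.2. Proof of Theorem 6.3

Take a fine partition of the interval of a relaxed arc. By Proposition 5.4(c), some ordinary arc agrees with it at all the nodes. The distance between the two arcs is at most $2R_0$ times the mesh. This proves (i).

A Lipschitz curve is a relaxed arc if and only if

$$\langle q,x(t)-x(s)\rangle\leqslant\int_s^th(r,x(r),q)\,dr\quad\text{for all }q\text{ and all }s<t.$$

By upper semicontinuity and Fatou's lemma, this condition is preserved under uniform limits, also when the end times converge. Relaxed arcs with initial states in a compact set therefore form a compact set. Under the assumptions of (ii), the convexified problem thus has a solution. By (i), an ordinary arc has the same endpoints, which proves (ii).

If $p\equiv0$ in Theorem 6.1, then $r_a=r_b=0$ and $\lambda_0>0$. Condition (v) becomes $0\in\partial^Ll(\bar e)+N_E^L(\bar e)$. This is excluded in (iii), so $p\not\equiv0$. Conversely, every orbit yields a process. This proves (iii). ∎

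### 8.3. Proof of Theorem 6.5

The map $X_a$ is smooth, and it is proper because $|X_a(\xi)-\xi|\leqslant R_0$. Hence $\Sigma$ is closed, and it is null by Sard's theorem. Near any $x_0\notin\Sigma$, the solutions of $X_a(\xi)=x_0$ form finitely many smooth branches $\xi_i(x_0)$.

For $(Q_{x_0})$, condition (v) of Theorem 6.1 gives $p(b)=-\lambda_0\nabla\varphi(\bar x(b))$. By condition (i) of that theorem, $\lambda_0>0$. Consequently:

(∗) Every strong local minimum, ordinary or relaxed, has the form $t\mapsto X_t(\xi)$ with $X_a(\xi)=x_0$.

Fix $x_0\notin\Sigma$ and a solution $\bar\xi$, and put $\bar x(t)=X_t(\bar\xi)$.

*Sufficiency of (12).* Under (12), the maps $X_t$ have local inverses near $\bar x(t)$, on balls whose radius is independent of $t$. A process from $x_0$ that is uniformly close to $\bar x$ therefore has the form $X_t(\xi(t))$ required by Lemma 5.3, with $\xi(a)=\bar\xi$. By (9), its cost is at least $\varphi(\bar\xi)$.

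*Necessity of (12).* Suppose that $\bar x$ is a strong local minimum. By Theorem 6.3(i), it is also one among relaxed arcs. Let $X_a^{-1}$ denote the local inverse with $X_a^{-1}(x_0)=\bar\xi$.

Take a sufficiently small closed tube about $\bar x$. Any minimizer among relaxed arcs from $x_0$ in this tube is a strong local minimum among relaxed arcs. By (∗) and the local injectivity of $X_a$, it equals $\bar x$.

For $x_0'$ near $x_0$, the arc $t\mapsto X_t(X_a^{-1}(x_0'))$ lies in the tube. By compactness, the relaxed problem in the tube with initial state $x_0'$ has minimizers, and their cost is at most $\varphi(X_a^{-1}(x_0'))$. By the uniqueness just proved, they converge to $\bar x$ as $x_0'\to x_0$. For $x_0'$ close to $x_0$ they are thus interior to the tube, and (∗) identifies them. We conclude that

$$\varphi(x(b))\geqslant\varphi(X_a^{-1}(x(a)))\tag{16}$$

for every relaxed arc $x$ sufficiently close to $\bar x$.

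Fix $t\in[a,b]$. For $(y,\xi)$ near $(\bar x(t),\bar\xi)$, build an arc through $(t,y)$ as follows. On $[a,t]$ use the orbit through $(y,P_t(\bar\xi))$, and on $[t,b]$ use the orbit through $(y,P_t(\xi))$. Write the left and right sides of (16) for this arc as $\psi(y,\xi)$ and $\phi(y)$.

The function $\Theta=\psi-\phi$ is smooth and nonnegative, and it vanishes at $(\bar x(t),\bar\xi)$. Its Hessian $M$ at that point is therefore positive semidefinite.

When $y=X_t(\xi)$, the second orbit ends at $(\xi,-\nabla\varphi(\xi))$. At such points, (6) gives $d\psi=-\langle P_t(\xi),dy\rangle$. Thus

$$\nabla\Theta(X_t(\xi),\xi)=\big(-P_t(\xi)-\nabla\phi(X_t(\xi)),\ 0\big).$$

Suppose that $DX_t(\bar\xi)\nu=0$. Differentiating the last identity in the direction $\nu$ gives

$$M(0,\nu)=(-DP_t(\bar\xi)\nu,\ 0).$$

The quadratic form of $M$ vanishes at $(0,\nu)$. Since $M$ is positive semidefinite, $M(0,\nu)=0$, and so $DP_t(\bar\xi)\nu=0$. But $\xi\mapsto(X_t(\xi),P_t(\xi))$ is an immersion, because $\Phi_{b,t}$ is a diffeomorphism. Hence $\nu=0$. This proves (12) and completes (i).

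*Proof of (ii).* A global minimum exists by Theorem 6.3. By (∗), near any point outside $\Sigma$ the minimum cost is

$$\min_i\varphi(\xi_i(x_0)).$$

By (8), the gradient of the $i$th function is $-P_a(\xi_i(x_0))$. These gradients are distinct, since $\Phi_{b,a}$ is injective. Any two of the functions therefore agree only on a hypersurface.

The set of $x_0\notin\Sigma$ at which exactly one branch attains the minimum is thus open and of full measure. Near each of its points, that branch gives the unique optimal arc and the minimum cost. ∎

## 9. CONCLUSIONS AND FUTURE WORK

Under (H1)–(H3), almost every perturbation $(w,A)$ turns a free time problem with a closed mixed constraint into one governed by a smooth Hamiltonian flow. No normal cone to $S(t)$ appears in the necessary conditions. The same flow gives existence without convexity and, for the problems of Section 6.2, an exact test for strong local optimality.

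Three questions remain open.

(i) Pure state constraints are excluded by (H2). Including them would presumably require Hamilton's equations with an additional measure term.

(ii) Continuous perturbations suffice, while Lipschitz ones do not by Example 4.1. We have not determined the largest Hölder exponent for which almost every perturbation gives a well defined extremal flow.

(iii) We perturb every entry of $A$. When one state variable represents a running cost, it would be useful to know how much of the theory survives if only the corresponding row of $A$ is perturbed.
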